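# Frozen Groups: What Softmax Advantages Optimize at Finite Group Size on Long Markov Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax group advantages have a known objective for binary rewards and for infinitely large groups. With graded rewards and finite groups, their expected update is in general not a gradient. We determine this update for long responses. We assume that the $n$ blocks of a response form a uniformly mixing Markov chain, that the reward is a nondegenerate sum of bounded local credits, and that training is on-policy and unclipped. A group of any size $M\ge2$ then moves in the direction of the infinite-group update at an effective temperature, with error $O(1/n)$ per unit of reward gained by selection. Up to $O(n^{-1/2})$, the effective inverse temperature is the smaller of $1/\tau$ and the value that tilts the policy by $\log M$ nats. The bounds are uniform in $M$ and $\tau$ as long as this quantity is bounded. To leading order, the update is therefore a positive prompt weight times the gradient of one explicit objective, which passes from the log moment-generating function to the entropic value-at-risk. For subexponential groups at low temperature, softmax advantages and GRPO have the same leading-order expected update, up to a constant that depends only on $M$.

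## 1 Introduction

Group-based post-training samples $M$ responses to a prompt and converts their rewards into advantages [2]. For binary rewards the effect is well understood: each advantage rule ascends a transform of the pass probability, and the slope of that transform is the weight given to the prompt [3, 4]. Hernandez et al. [1] use this view to design SoftmaxGRPO, whose weights avoid the factor $[p(1-p)]^{-1/2}$ of GRPO.

A main application of their method is long-form generation scored by overlap with a reference, using eight rollouts per prompt. Their theory does not identify the update in that setting. They prove that for graded rewards it tends to $\nabla\log\mathbb E e^{R/\tau}$ as $M\to\infty$. They also show that at finite $M$ it need not be the gradient of anything, and observe that a finite-group objective would require further assumptions.

We show that response length, together with mixing, is such an assumption, provided the objective may carry a prompt weight. Selection among $M$ samples can move a distribution by at most $\log M$ nats. If the temperature asks for a larger move, the group *freezes*: it acts like an infinite group at the higher temperature that $\log M$ nats can pay for. This description holds for the policy gradient itself, with one error bound that covers pairs of rollouts, exponentially large groups, and the transition between the two phases.

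Within the Markov model of Section 3.1, we prove the following.

- **The finite-group update.** We identify its direction to order $1/n$, and its objective and prompt weight to order $n^{-1/2}$, for all $M$ and $\tau$ with bounded effective inverse temperature (Theorem 1).
- **An identity in observable quantities.** For continuous credits and bounded $1/\tau$, the update is asymptotically $1-\mathbb E[1/\mathrm{ESS}]$ times the gradient of the expected log-mean-exp of the group, where ESS is the effective sample size. For counts, this holds up to a scalar $e^{O(1/\tau)}$ (Theorem 2).
- **The return of GRPO.** Subexponential groups at low temperature reproduce GRPO's division by the reward standard deviation (Corollary 3).
- **Other rules.** Every order-preserving rule gives a positive mixture of exponential-utility gradients, up to an explicit remainder (Theorem 4).

## 2 Related Work

**Objectives of group-based rules.** Davis and Recht [3] and Tajwar et al. [4] treat binary rewards. For several reward levels, Patel et al. [5] give the integrability condition, and Hernandez et al. [1] show that softmax advantages violate it. Vojnovic and Yun [6] describe GRPO for pairs and for infinite groups. De Vries et al. [7] compute the risk preferences of selection rules for particular reward families. We start from an autoregressive policy and allow every group size.

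**Freezing and tilted sampling.** The freezing of a sum of random exponentials is the phase transition of Derrida's random energy model [8, 9]. Our objective $J$ is the free energy of that model, and its frozen branch is the entropic value-at-risk [10]. Chatterjee and Diaconis [11] locate the sample size of importance sampling at the exponential of a KL divergence. Yang et al. [12] show that best-of-$M$ approaches an exponential tilt for memoryless models and exponentially large $M$. Verdun et al. [13] bound the error of soft best-of-$M$ as $M$ grows. These results concern values and sampling distributions. Our contribution is the statement for the expected gradient, with dependent tokens and with rates that are uniform down to $M=2$.

**Related identities and tools.** The expected log-mean-exp is the importance-weighted bound [14], which has an unbiased leave-one-out gradient [15]. The coefficients $w_i-w_i^2$ behind Theorem 2 occur in the reparameterized estimators of Tucker et al. [16]. Gaussian selection constants like those in Corollary 3 are classical in evolution strategies [17]. Theorem 4 parallels the representation of monotone additive statistics by Mu et al. [18]. Our proofs use saddlepoint expansions [19, 20] and standard ideas for mixing chains [21, 22]. We prove the versions we need.

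## 3 Softmax Advantages on Long Responses

### 3.1 Update rule and response model

Fix a prompt. Draw $M\ge2$ independent responses with rewards $R_i$ and scores $g_i=\nabla_\theta\log\pi_\theta(\text{response }i)$. With $\lambda=1/\tau$, the rule of [1] and its expected update are

$$
w_i=\frac{e^{\lambda R_i}}{\sum_j e^{\lambda R_j}},\qquad A_i=Mw_i-1,\qquad G=\mathbb E\Big[\frac1M\sum_iA_ig_i\Big].
$$

**Response model.** A response is a Markov chain of blocks $X_1,\dots,X_n$, started from the prompt $X_0$. Its transition densities $p_j(v\mid x)$ are positive and continuously differentiable in $\theta$, and may vary with $j$. The reward is $R=\sum_j\ell_j(X_{j-1},X_j)$, where the credits $\ell_j$ do not depend on $\theta$. There are constants $B$ and $\delta\in(0,1)$ such that the following hold on an open set of parameters.

1. *Bounded terms.* $|\ell_j|\le B$ and $\|\nabla_\theta\log p_j\|\le B$.
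2. *Mixing.* $p_j(v\mid x)\ge\delta\,p_j(v\mid x')$ for all $v,x,x'$.
3. *Every block matters.* One of two cases holds.
   - *Count case:* the $\ell_j$ are integers. For every $j$, given all blocks except $X_j$, the reward takes some two consecutive values with probability at least $\delta$ each.
   - *Continuous case:* for every $j$, given all blocks except $X_j$, the reward has a density bounded by $1/\delta$.

For example, take a language model with a finite vocabulary, a fixed context window, and bounded logits and logit gradients. Let each block be one window, and count the tokens that belong to a reference word set (a nonempty proper subset of the vocabulary). This is an instance of the count case. A block may also include grader noise, which allows the continuous case.

**Notation.** Write $\nabla$ for $\nabla_\theta$ at fixed $t$, and set

$$
K(t)=\log\mathbb Ee^{tR},\qquad \mu=K'(0),\qquad\sigma^2=K''(0).
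$$

Let $\pi_t\propto e^{tR}\pi_\theta$ be the tilted policy. Its KL divergence from $\pi_\theta$ is $I(t)=tK'(t)-K(t)$.

An infinite group at inverse temperature $t$ has update $\nabla K(t)$ [1], and its selection raises the reward by $K'(t)-\mu$. Define

$$
D(t)=\frac{\nabla K(t)}{K'(t)-\mu},\qquad D(0)=\frac{\nabla\mu}{\sigma^2},\qquad\Gamma=\mathbb E\Big[\sum_iw_iR_i\Big]-\mu .
$$

Thus $D(t)$ is the infinite-group update per unit of gain, and $\Gamma$ is the gain of the finite group.

Fix any $\Lambda>0$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $B,\delta,\Lambda$. We take $n\ge n_0(B,\delta,\Lambda)$. In particular, no constant depends on $M$, on $\tau$, or on the number of parameters.

### 3.2 The finite-group objective

Define

$$
t_*=\max\{t\in[0,\lambda]: I(t)\le\log M\},\qquad J(\theta)=\min_{0<t\le\lambda}\frac{K(t)+\log M}{t}.\tag{1}
$$

The quotient has $t$-derivative $(I(t)-\log M)/t^2$, so $t_*$ is its unique minimizer. The envelope theorem gives $\nabla J=\nabla K(t_*)/t_*$. There are two phases.

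- If $\log M\ge I(\lambda)$, then $t_*=\lambda$ and $J=\tau\log\mathbb Ee^{R/\tau}+\tau\log M$. This is the objective of [1].
- Otherwise the group is frozen. Then $J=K'(t_*)$, the largest mean reward of a distribution within $\log M$ nats of the policy. It does not depend on $\tau$.

**Theorem 1.** *In the response model, let $M\ge2$ and $\tau>0$ satisfy $t_*\le\Lambda$.*

*(a) There is a scalar $\bar t$ with $|\bar t-t_*|\le C/\sqrt n$ such that*
$$
\big\|G/\Gamma-D(\bar t)\big\|\le C/n.\tag{2}
$$

*(b) The weight $\omega=\Gamma t_*/(K'(t_*)-\mu)$ satisfies $\omega\asymp t_*$ and $|\omega-t_*|\le C/\sqrt n$, and*
$$
\big\|G/\omega-\nabla J\big\|\le C\sqrt n.\tag{3}
$$

The condition $t_*\le\Lambda$ holds for every group size if $\tau\ge1/\Lambda$. It holds for every temperature if $\log M\le I(\Lambda)$, which is a bound of order $n$.

We always have $\|\nabla J\|=O(n)$, and order $n$ is the natural size when positions share parameters. At that size, (2) and (3) are relative errors $O(1/n)$ and $O(n^{-1/2})$. By (3), the expected update on one prompt increases $J$ wherever $\|\nabla J\|>C\sqrt n$, so its flow has no cycle in that region.

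The objective and weight can also be expressed through the sampled group. Let

$$
\mathcal L(\theta)=\mathbb E\log\Big(\frac1M\sum_ie^{R_i/\tau}\Big),\qquad\mathrm{ESS}=1\Big/\sum_iw_i^2 .
$$

**Theorem 2.** *In the response model, for every $M\ge2$ and $\tau\ge1/\Lambda$,*
$$
G=\chi\,\big(1-\mathbb E[1/\mathrm{ESS}]\big)\,\big(\nabla\mathcal L+O(\sqrt n/\tau)\big).\tag{4}
$$
*In the count case $\chi$ is a scalar in $[e^{-2/\tau},e^{1/\tau}]$. In the continuous case $\chi=1$, and moreover*
$$
\tau\nabla\mathcal L=\nabla J+O(\sqrt n),\qquad 1-\mathbb E[1/\mathrm{ESS}]=\tau\omega\,\big(1+O(n^{-1/2})\big).
$$

The natural size of $\nabla\mathcal L$ is $n/\tau$. Equation (4) modifies the infinite-group formula in two ways. It replaces the expectation inside the logarithm by a group average, and it discounts the prompt by the probability that two draws from $w$ coincide.

### 3.3 Limit behavior

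Let $\xi_1,\dots,\xi_M$ be independent standard normal variables. For $x\in(0,\infty]$, let $w^x$ be the softmax of $x\xi$, with $w^\infty$ selecting the maximum. Put

$$
\psi_M(x)=\mathbb E\sum_iw_i^x\xi_i,\qquad\beta_M(x)=\frac{\mathbb E\sum_iw^x_i(\xi_i^2-1)}{\psi_M(x)} .
$$

Let $e_M=\mathbb E\max_i\xi_i$, and let $d_M$ be the mean empirical standard deviation of the $\xi_i$. Empirical variances use the divisor $M$. GRPO has $A_i=(R_i-\bar R)/\hat\sigma$, with $0/0=0$.

**Corollary 3.** *Consider response models with fixed $B,\delta$ and $n\to\infty$.*

*(a) If $\sigma/\tau\to0$, then for any group sizes, $G=\frac{1-1/M}{\tau}\,(\nabla\mu+o(n))$.*

*(b) If $M$ is fixed and $\sigma/\tau\to x\in(0,\infty]$, then*
$$
G=\frac{\psi_M(x)+o(1)}{\sigma}\,\big(\nabla\mu+\beta_M(x)\nabla\sigma+o(\sqrt n)\big).
$$

*(c) If $\log M=o(n)$ and $\sigma/(\tau\sqrt{\log M})\to\infty$, then*
$$
\frac{G}{e_M}=\frac{\nabla\mu}{\sigma}+o(\sqrt n),\qquad\frac{G_{\rm GRPO}}{d_M}=\frac{\nabla\mu}{\sigma}+o(\sqrt n).
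$$

*(d) In (c), fix $M$ and divide the two sampled updates by $e_M$ and $d_M$. Take a unit direction orthogonal to $\nabla\mu$ in which the score has variance of order $n$. In this direction, the ratio of the softmax variance to the GRPO variance tends to $(M-1)d_M^2/e_M^2$.*

Part (b) gives the finite-group form of the variance bonus $\sigma^2/(2\tau)$ in [1]. The bonus becomes $\tau\int_0^{\sigma/\tau}\beta_M$, which grows at most linearly in $\sigma$. It vanishes for $M=2$, by symmetry. At fixed $M$ its gradient has the same order as the error in (3), so (b) relies on the sharper bound (2).

For (c), take $n$ independent tokens that each match with a fixed probability $p\in(0,1)$. Then

$$
\frac{\nabla\mu}{\sigma}=\frac{\sqrt n\,\nabla p}{\sqrt{p(1-p)}} .
$$

This is the weighting that softmax advantages were designed to remove. It returns with more noise: the ratio in (d) is about $2.8$ at $M=8$, and grows like $M/(2\log M)$.

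| Regime | Condition | Prompt weight | Objective |
|---|---|---|---|
| Hot | $\sigma/\tau\to0$ | $(1-1/M)/\tau$ | $\mu$, as in REINFORCE |
| Crossover | $M$ fixed, $\sigma/\tau\to x$ | $\psi_M(x)/\sigma$ | $\mu+\tau\int_0^{\sigma/\tau}\beta_M$ |
| Frozen, small group | $\log M\ll\min(n,\sigma^2/\tau^2)$ | $e_M/\sigma$ | $\mu$, weighted as in GRPO |
| Frozen, large group | $\log M\asymp n$, $\log M<I(1/\tau)$ | $t_*$ | Entropic value-at-risk |
| Unfrozen | $\sigma/\tau\to\infty$, $\log M\ge I(1/\tau)$ | $1/\tau$ | $\tau\log\mathbb Ee^{R/\tau}$ |

**Table 1: Leading behavior of softmax advantages in the response model**, for $t_*\le\Lambda$.

### 3.4 General advantage rules: representation and limitation

Consider a bounded rule that treats rollouts symmetrically and depends only on their rewards. Let $m(r)$ be the expected advantage of a rollout with reward $r$. The expected update is $G_m=\mathbb E[m(R)g]$.

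Call the rule *order-preserving* if $m$ is nondecreasing and $\Gamma_m=\operatorname{Cov}(m(R),R)>0$. Choose a nondecreasing left-continuous version of $m$ on $\mathbb R$, and define

$$
H(r)=\mathbb E[(R-\mu)\mathbf 1\{R>r\}]\ge0,\qquad\rho(dr)=H(r)\,dm(r)/\Gamma_m .
$$

By Fubini's theorem, $\rho$ is a probability measure. It records the reward thresholds at which the rule separates responses. Let $\mathcal R=[K'(-\Lambda-1),K'(\Lambda+1)]$, and define $t_r$ by $K'(t_r)=r$.

**Theorem 4.** *In the response model, every order-preserving rule satisfies*
$$
\Big\|\frac{G_m}{\Gamma_m}-\int_{\mathcal R}D(t_r)\,\rho(dr)\Big\|\le C\Big(\frac1n+\rho(\mathcal R^c)\Big).
$$
*If the mean of $\rho$ is $K'(\bar t)$ with $|\bar t|\le\Lambda+\frac12$, then*
$$
\Big\|\frac{G_m}{\Gamma_m}-D(\bar t)\Big\|\le C\Big(\frac1n+\frac{\operatorname{Var}(\rho)}{n^2}\Big).\tag{5}
$$

Each $D(t)$ is a positive multiple of the gradient of the exponential utility $K(t)/t$. Up to the stated remainder, an order-preserving rule therefore amounts to a prompt weight and a distribution over inverse temperatures.

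**The weight cannot be dropped.** Take independent tokens, half matching with probability $p_1$ and half with probability $p_2$. Let $\theta=(p_1,p_2)$, and fix $M$ and $\tau$. By Corollary 3(c), uniformly on compact subsets of $(0,1)^2$,

$$
\frac{G}{\sqrt n}\to\frac{e_M\,(1,1)}{\sqrt{2p_1(1-p_1)+2p_2(1-p_2)}} .
$$

The limit has nonzero curl when $p_1\ne p_2$. A uniform limit of gradients has zero circulation, so $G$ is not uniformly within $o(\sqrt n)$ of any gradient field near such a point.

**Scope of claims.** The results concern unclipped on-policy updates, fixed response length, and additive local credits. We do not cover unbounded context or nonlocal metrics such as ROUGE-L. The constants can be large for wide context windows. The proofs use the model only through Lemma A.1 and the bounds $|R|,\|g\|\le Bn$, so they apply wherever those can be verified. Weights differ between prompts, and we claim no common objective for a collection of prompts. We report no experiments.

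## 4 Discussion and Conclusion

On long mixing responses, the obstruction found in [1] has a simple leading-order form. The direction of the update is the gradient of (1), and the failure of integrability lies in a scalar prompt weight. The log moment-generating function describes every group size once it is evaluated at the effective temperature.

The results give two predictions that can be tested. First, dividing the reward by $n$ and using a fixed temperature $\tau_0$ corresponds to $\tau=n\tau_0$ here. This is the hot regime, where softmax advantages should behave like mean-centered REINFORCE at a matched step size. Second, lowering the temperature at a practical group size should lead to GRPO's expected update with greater variance. An open problem is to treat responses whose reward also depends on a global choice, such as a solution strategy, for which mixing fails.

## References

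[1] J. Hernandez, J. Koo, Z. Xiao, C. Wei, V. Ordonez. SoftmaxGRPO: Learning to reason using softmax advantage group estimation. arXiv:2608.09271, 2026.

[2] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[3] D. Davis, B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

[4] F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.

[5] N. Patel, F. Wang, I. S. Dhillon. ODRPO: Ordinal decompositions of discrete rewards for robust policy optimization. arXiv:2605.12667, 2026.

[6] M. Vojnovic, S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

[7] J. A. de Vries, N. D. Lawrence, Z. Dai. Follow the winners: Conservative policy improvement with the cross-entropy method for critic-free RFT. arXiv:2610.03361, 2026.

[8] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

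[9] G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

[10] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* 155, 2012.

[11] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[12] J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, A. Beirami. Asymptotics of language model alignment. *ISIT*, 2024.

[13] C. M. Verdun, A. Oesterling, H. Lakkaraju, F. P. Calmon. Soft best-of-$n$ sampling for model alignment. 2025.

[14] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[15] A. Mnih, D. Rezende. Variational inference for Monte Carlo objectives. *ICML*, 2016.

[16] G. Tucker, D. Lawson, S. Gu, C. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*, 2019.

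[17] H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, 2001.

[18] X. Mu, L. Pomatto, P. Strack, O. Tamuz. Monotone additive statistics. *Econometrica* 92, 2024.

[19] H. E. Daniels. Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 1954.

[20] S. Zabell. Rates of convergence for conditional expectations. *Ann. Probab.* 8, 1980.

[21] D. Dolgopyat, O. Sarig. *Local Limit Theorems for Inhomogeneous Markov Chains.* Springer, 2023.

[22] H. H. Rugh. Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory. *Ann. of Math.* 171, 2010.

## Appendix A. Derivation of the Finite-Group Update

Fix a unit vector in parameter space, and let $\nabla$ and $g$ denote the derivative and score in that direction. The quantities $\Gamma,\rho,\bar t,\omega,\chi$ will not depend on the vector, so scalar bounds give the stated norm bounds. We have $|R|,|g|\le Bn$ and $\mathbb Eg=0$. For bounded $F$, we have $\nabla\mathbb EF(R)=\mathbb E[F(R)g]$.

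In the count case, put $\mathbb T=[-\pi,\pi]$, $b(z)=e^z-1$ and $f(r)=\Pr(R=\lfloor r\rfloor)$. In the continuous case, put $\mathbb T=\mathbb R$ and $b(z)=z$, and let $f$ be the density of $R$.

### A.1 Consequences of mixing

**Lemma A.1.** *There is $\eta\in(0,1)$, depending only on $B,\delta,\Lambda$, with the following properties.*

*(a) On $|\operatorname{Re}z|<\Lambda+3$, $|\operatorname{Im}z|<\eta$, $|\zeta|<\eta$, the function $\log\mathbb Ee^{zR+\zeta g}$ has an analytic branch that vanishes at the origin and has modulus at most $Cn$.*

*(b) $K''(t)\asymp n$ for real $|t|\le\Lambda+2$.*

*(c) For each fixed $y_0>0$, real $|t|\le\Lambda+2$, and $h\in\{1,R-\mu,g\}$,*
$$
\int_{y\in\mathbb T,\ |y|\ge y_0}\big|\mathbb E[he^{(t+iy)R}]\big|\,dy\le Ce^{K(t)-cn},
$$
*where the constants may also depend on $y_0$.*

**Proof of (a).** Work on the larger domain $|\operatorname{Re}z|<\Lambda+4$, $|\operatorname{Im}z|<2\eta$, $|\zeta|<2\eta$. Put $\phi_j=z\ell_j+\zeta\nabla\log p_j$. Then $|\operatorname{Re}\phi_j|\le(\Lambda+6)B$ and $|\operatorname{Im}\phi_j|\le\epsilon:=4\eta B$.

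The kernel $k_j(x,v)=p_j(v\mid x)e^{\operatorname{Re}\phi_j(x,v)}$ satisfies $k_j(x,v)\ge\gamma k_j(x',v)$, where $\gamma=\delta e^{-2(\Lambda+6)B}$. Choose $\eta$ so that $\epsilon\le\gamma^3/32$. Define

$$
u_n=1,\qquad u_{j-1}(x)=\int p_j(v\mid x)e^{\phi_j(x,v)}u_j(v)\,dv,
$$

so that $u_0(X_0)=\mathbb Ee^{zR+\zeta g}$. We show by backward induction that the values of each $u_j$ are nonzero and lie in a sector of angle $\alpha=\gamma/2$.

Rotate so that $\arg u_j\in[0,\alpha]$, and let $\tilde u(x)=\int k_j(x,v)u_j(v)\,dv$. Then $\tan\arg\tilde u(x)$ is the average of $\tan\arg u_j$ under the probability measure proportional to $k_j(x,\cdot)\operatorname{Re}u_j$. Each of these measures dominates $\gamma^2$ times any other. The arguments of $\tilde u$ therefore lie in an interval of length at most

$$
(1-\gamma^2)\tan\alpha\le(1-\gamma^2/2)\,\alpha .
$$

Also $|u_{j-1}-\tilde u|\le\epsilon\int k_j|u_j|\le2\epsilon|\tilde u|$. So $u_{j-1}\ne0$, and its argument is within $4\epsilon$ of that of $\tilde u$. Since $8\epsilon\le\alpha\gamma^2/2$, the induction closes.

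The same estimates give $c\inf|u_j|\le|u_{j-1}|\le C\sup|u_j|$. Thus the logarithm exists on the larger domain, which is convex, and its real part is $O(n)$. The Borel–Carathéodory inequality bounds its first derivatives by $Cn$ on the smaller domain. Integrating from the origin proves (a).

**Proof of (b) and (c).** Under $\pi_t$, condition on the even-numbered blocks. The odd blocks become independent, and $R$ becomes a sum of at least $n/2$ independent terms bounded by $2B$. Tilting changes each conditional law by a bounded factor, so condition 3 persists with another constant.

Let $Y$ be one of these terms, $Y'$ an independent copy, and $\varphi$ its characteristic function. Then

$$
1-|\varphi(y)|^2=\mathbb E[1-\cos y(Y-Y')]\ge c\min(y^2,1)\qquad(y\in\mathbb T).
$$

In the count case, this follows from $\Pr(Y-Y'=1)\ge c$. In the continuous case, $Y-Y'$ has bounded support and bounded density. For a small constant $c'$, it follows that $y(Y-Y')$ is at distance at least $c'\min(|y|,1)$ from $2\pi\mathbb Z$ with probability at least $1/2$.

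Multiplying these bounds gives $|\mathbb E_{\pi_t}e^{iyR}|\le e^{-cn\min(y^2,1)}$. Letting $y\to0$ gives $K''(t)\ge cn$. The upper bound in (b) follows from (a).

For (c), write $h$ as a sum of $O(n)$ bounded terms, each involving at most one odd block. Each term leaves all but one of the factors $\varphi$ intact, and this settles the count case. In the continuous case, $\int|\varphi|^2\le C$ by Plancherel's theorem. Integrate two intact factors by Cauchy–Schwarz, and bound the product of the others by $e^{-cn}$. ∎

Differentiating (a) in $\zeta$ at $0$ shows that $\nabla K(z)$ is analytic and $O(n)$. By Cauchy's estimates, all fixed-order derivatives of $K$ and $\nabla K$ are $O(n)$ on a slightly smaller rectangle. The same holds for

$$
S(z)=\frac{K'(z)-\mu}{b(z)},\qquad U(z)=\frac{\nabla K(z)}{b(z)},
$$

whose singularities at $0$ are removable. For real $|t|\le\Lambda+2$, part (b) gives $S(t)\asymp n$. Hence $D=U/S$ and its first two derivatives are bounded there.

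### A.2 The update of a single threshold

Put $Q(r)=\mathbb E[g\mathbf 1\{R>r\}]$.

**Lemma A.2.** *For $r$ within distance $1$ of $\mathcal R$,*
$$
f(r)\asymp n^{-1/2}e^{-I(t_r)},\qquad H(r)=f(r)\big(S(t_r)+O(1)\big),\qquad Q(r)=f(r)\big(U(t_r)+O(1)\big).\tag{6}
$$
*In particular, $Q(r)/H(r)=D(t_r)+O(1/n)$ on $\mathcal R$. Outside $\mathcal R$, $|Q|\le CH$.*

**Proof.** In the count case it suffices to take integer $r$. Indeed $f,H,Q$ are constant on each interval $[k,k+1)$, while $I(t_r),S(t_r),U(t_r)$ change by $O(1)$ there.

The two-sided Laplace transforms of $f,H,Q$ (sums over integers in the count case) are

$$
\mathbb Ee^{zR},\qquad\mathbb E[(R-\mu)e^{zR}]/b(z),\qquad\mathbb E[ge^{zR}]/b(z).
$$

Invert them along $z=t+iy$, with $t=t_r$ and $y\in\mathbb T$. For $|y|\ge y_0$ we have $|b(z)|\ge c$, so Lemma A.1(c) applies. Up to errors $O(e^{-I(t)-cn})$, the three functions therefore equal

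$$
\frac{e^{-I(t)}}{2\pi}\int_{-y_0}^{y_0}F(t+iy)\,E(y)\,dy,\qquad E(y)=e^{K(t+iy)-K(t)-iyr},
$$

with $F=1,S,U$ respectively. For a small fixed $y_0$, Taylor's theorem gives

$$
|E(y)|\le e^{-cny^2},\qquad\big|E(y)-e^{-K''(t)y^2/2}\big|\le Cn|y|^3e^{-cny^2}.
$$

Consequently,

$$
\int E=\sqrt{2\pi/K''(t)}+O(1/n),\qquad\int yE=O(n^{-3/2}),\qquad\int y^2|E|=O(n^{-3/2}).
$$

The middle bound uses the cancellation of the odd Gaussian integral. For $F=S,U$, substitute $F(t+iy)=F(t)+iyF'(t)+O(ny^2)$, where $F'(t)=O(n)$. This proves (6).

To the right of $\mathcal R$, we have $R-\mu\ge cn$ on $\{R>r\}$, while $|g|\le Bn$. Hence $|Q|\le CH$. To the left, use $Q=-\mathbb E[g;R\le r]$ and $H=\mathbb E[\mu-R;R\le r]$. ∎

We record four consequences, valid for $|t|\le\Lambda$ and $x\ge0$.

- **(F1)** $\pi_t(|R-K'(t)|\ge x\sqrt n)\le Ce^{-4x}$. This is Chernoff's bound at $t\pm4/\sqrt n$.
- **(F2)** Every interval of length $\sqrt n$ within distance $O(\sqrt n)$ of $K'(t)$ has $\pi_t$-probability at least $c$. Indeed, by (6) the tilted density or mass function is $\asymp n^{-1/2}e^{-\mathrm{KL}(\pi_{t_r}\|\pi_t)}$, and this divergence is $O((r-K'(t))^2/n)$.
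- **(F3)** $H(r)\le C\sqrt n\,e^{-2|r-\mu|/\sqrt n}$ for all $r$, by (F1) and Cauchy–Schwarz.
- **(F4)** On $\mathcal R$, $H(r)\asymp nf(r)\asymp n\Pr(r<R\le r+1)$, by (6).

**Proof of Theorem 4.** Fubini's theorem gives $G_m=\int Q\,dm$, so $G_m/\Gamma_m=\int(Q/H)\,d\rho$. The first bound now follows from Lemma A.2.

For the second, put $\bar r=K'(\bar t)$. On $\mathcal R$, the map $r\mapsto D(t_r)$ has first derivative $O(1/n)$ and second derivative $O(1/n^2)$. Hence

$$
\Big|\frac{Q(r)}{H(r)}-D(\bar t)-\frac{D'(\bar t)}{K''(\bar t)}(r-\bar r)\Big|\le C\Big(\frac1n+\frac{(r-\bar r)^2}{n^2}\Big).
$$

This also holds outside $\mathcal R$ wherever $H>0$, because there $|r-\bar r|\ge cn$ and $Q/H$ is bounded. Integrating against $\rho$ removes the linear term. ∎

### A.3 Where the softmax places its thresholds

For softmax advantages $m=a-1$, where

$$
a(r)=M\,\mathbb E\frac{e^{\lambda r}}{e^{\lambda r}+\sum_{j\ge2}e^{\lambda R_j}},\qquad0\le a\le M,\quad0\le a'\le\lambda a,\quad|a''|\le\lambda a'.
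$$

Let $\nu$ be the law of a reward selected from the group with probabilities $w_i$. Its density with respect to the law of $R$ is $a$. Thus $\Gamma_m=\Gamma=\mathbb E_\nu R-\mu$ and $\Gamma\rho(dr)=a'(r)H(r)\,dr$.

Put $r_*=K'(t_*)$, so that $r_*-\mu\asymp nt_*$. We will use

$$
t_*\ge\min(\lambda,c/\sqrt n),\qquad a(\mu)\le1/\Pr(R\ge\mu)\le C.\tag{7}
$$

The first bound follows from $I(t_*)\le Cnt_*^2$ and $M\ge2$. The second follows from monotonicity of $a$ and (F2).

**Lemma A.3.** *If $t_*\le\Lambda$, then $\nu(|R-r_*|>x\sqrt n)\le Ce^{-x}$ for all $x\ge0$.*

**Proof.** *Upper tail.* If $t_*=\lambda$, then $a(r)e^{-\lambda r}$ is nonincreasing, so the reward is stochastically smaller under $\nu$ than under $\pi_{t_*}$. If $t_*<\lambda$, then $I(t_*)=\log M$, so $a(r)\le M\le e^{t_*r-K(t_*)}$ for $r\ge r_*$. In both cases (F1) gives the bound.

*Lower tail.* Put $r=r_*-x\sqrt n$, and choose $C_1$ with $r_*-\mu\le C_1nt_*/2$.

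If $x>C_1t_*\sqrt n$, then $r\le\mu-x\sqrt n/2$. Since $a$ is nondecreasing, $\nu(R<r)\le\Pr(R<r)\le Ce^{-2x}$.

Now let $x\le C_1t_*\sqrt n$. In each group, the softmax mass of $\{i:R_i<r\}$ is nonincreasing in the inverse temperature. We may therefore bound it by its value at $t_*$. Let $W_i=e^{t_*R_i-K(t_*)}$, and let $\bar W$ be their average. Then

$$
\nu(R<r)\le\Pr(\bar W<e^{-x})+e^x\,\pi_{t_*}(R<r).
$$

The second term is at most $Ce^{-3x}$ by (F1).

For the first, note that $\log W=t_*(R-r_*)+I(t_*)$ and $I(t_*)\le\log M$. So the event $\{W\le Me^{-x}\}$ contains $\{R\le r_*-C_1\sqrt n\}$. By (F2), $\mathbb E[W;W\le Me^{-x}]\ge c$. Using $e^{-u}\le1-u/2$ on $[0,1]$,

$$
\Pr(\bar W<e^{-x})\le e\,\big(\mathbb Ee^{-e^xW/M}\big)^M\le e\cdot\exp(-ce^x/2)\le Ce^{-x}.\qquad∎
$$

Lemma A.3 gives

$$
\Gamma=r_*-\mu+O(\sqrt n),\qquad\int_{\mathcal R^c}aH\,dr\le Ce^{-c\sqrt n},\qquad\int|r-r_*|\,aH\,dr\le Cn^{3/2}.\tag{8}
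$$

The first statement is immediate. For the second, recall that $H$ is supported in $[-Bn,Bn]$. To the right of $\mathcal R$, use $a(r)H(r)\le\mathbb E_\nu[R-\mu;R>r]$. To the left, use (7) and (F3). For the third, (F4) and monotonicity give $a(r)H(r)\le Cn\,\nu((r,r+1])$ on $\mathcal R$. The integral over $\mathcal R$ is thus at most $Cn(\mathbb E_\nu|R-r_*|+1)$.

**Lemma A.4.** *If $t_*\le\Lambda$, then $\Gamma\asymp nt_*$ and $\int(r-r_*)^2\rho(dr)\le Cn$.*

**Proof.** *Lower bound on $\Gamma$.* If $t_*\sqrt n$ exceeds a large constant, use (8). Otherwise it suffices to show $\Gamma\ge cn\min(\lambda,n^{-1/2})$.

Let $w(u)$ be the softmax at inverse temperature $u$. Differentiating in $u$ gives

$$
\Gamma=\int_0^\lambda\binom M2\,\mathbb E\big[w_1(u)w_2(u)(R_1-R_2)^2\big]\,du .
$$

For $u\le n^{-1/2}$, put $V_i=e^{u(R_i-\mu)}$, so that $\mathbb EV_i\le C$. Jensen's inequality gives

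$$
\mathbb E[w_1w_2\mid R_1,R_2]\ge\frac{V_1V_2}{(V_1+V_2+CM)^2}.
$$

By (F2), with probability at least $c$ we have both $R_1-\mu\in[\sqrt n,2\sqrt n]$ and $R_2-\mu\in[-\sqrt n,0]$. On this event the last display is at least $c/M^2$. So the integrand is at least $cn$ for $u\le n^{-1/2}$, as required.

It remains to show that $\Gamma\le Cnt_*$ and $\int(r-r_*)^2a'H\,dr\le Cn^2t_*$.

*Case $\lambda\sqrt n\le1$.* By (7), $t_*\asymp\lambda$ and $a'(r)\le C\lambda e^{|r-\mu|/\sqrt n}$. Also $|r_*-\mu|\le C\sqrt n$. Integrating against (F3) gives both bounds.

*Case $\lambda\sqrt n>1$.* By (7), $t_*\ge c/\sqrt n$, so (8) gives $\Gamma\le Cnt_*$. Apply the identity $\int F'H\,dr=\mathbb E[F(R)(R-\mu)]$ to $F(r)=(r-r_*)^2a(r)$. This yields

$$
\int(r-r_*)^2a'H\,dr=\mathbb E_\nu\big[(R-r_*)^2(R-\mu)\big]-2\int(r-r_*)\,aH\,dr .
$$

By Lemma A.3 and (8), the right side is at most $C(n^2t_*+n^{3/2})\le Cn^2t_*$. ∎

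**Proof of Theorem 1.** By Lemma A.4, $\rho$ has variance $O(n)$ and mean $r_*+O(\sqrt n)$. Its mean is therefore $K'(\bar t)$ for some $\bar t=t_*+O(n^{-1/2})$. Equation (5) gives (a).

Since $D'$ is bounded, $G/\Gamma=D(t_*)+O(n^{-1/2})$. Multiplying by $(r_*-\mu)/t_*\asymp n$ gives (3). The bounds on $\omega$ follow from Lemma A.4 and the first part of (8). ∎

### A.4 The effective-sample-size identity

**Proof of Theorem 2.** Put $\chi_1=\int af\,dr$ and $\kappa=\int a'f\,dr$. Direct differentiation gives

$$
\mathbb Ea(R)=1,\qquad\mathbb Ea'(R)=\lambda M\,\mathbb E[w_1(1-w_1)]=\lambda\big(1-\mathbb E[1/\mathrm{ESS}]\big).
$$

Write $\kappa=\chi_2\,\mathbb Ea'(R)$. In the continuous case, $\chi_1=\chi_2=1$. In the count case, the bounds on $a'$ and $a''$ give $\chi_1\in[1,e^\lambda]$ and $\chi_2\in[e^{-\lambda},e^\lambda]$.

By the score identity and exchangeability, $\nabla\mathcal L=\mathbb E[F(R)g]$, where $F(r)=M\,\mathbb E\log(e^{\lambda r}+\sum_{j\ge2}e^{\lambda R_j})$. Since $F'=\lambda a$, we have

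$$
\nabla\mathcal L=\lambda\int aQ\,dr,\qquad G=\int a'Q\,dr,\qquad\Gamma=\int a'H\,dr .
$$

Over $\mathcal R^c$, the functions $af$, $aH$ and $a|Q|$ have integrals $O(e^{-c\sqrt n})$, by Lemma A.2, Lemma A.3 and (8). With $a'$ in place of $a$, the integrals are $O(\lambda e^{-c\sqrt n})$. These are negligible below, because (7) and $\lambda\le\Lambda$ give $\lambda\le C\sqrt n\,t_*$.

On $\mathcal R$, equation (6) gives

$$
Q=f\,\big(U(t_*)+O(1+|r-r_*|)\big),\qquad H=f\,\big(S(t_*)+O(1+|r-r_*|)\big).
$$

Lemma A.3 gives $\int|r-r_*|\,af\,dr\le C\sqrt n$. By (F4), $a'f\,dr\asymp(\Gamma/n)\,\rho(dr)$ on $\mathcal R$. Lemma A.4 then gives $\kappa\asymp t_*$ and $\int_{\mathcal R}|r-r_*|\,a'f\,dr\le C\kappa\sqrt n$. Therefore

$$
\nabla\mathcal L=\lambda\chi_1\big(U(t_*)+O(\sqrt n)\big),\quad G=\kappa\big(U(t_*)+O(\sqrt n)\big),\quad\Gamma=\kappa\big(S(t_*)+O(\sqrt n)\big).\tag{9}
$$

The first two equations give (4), with $\chi=\chi_2/\chi_1$. In the continuous case, $U(t_*)=\nabla J$ and $\omega=\Gamma/S(t_*)$, which give the remaining claims. ∎

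### A.5 Limits

By Lemma A.1(a), joint cumulants of $(R,g)$ of any fixed order are $O(n)$. So $(R-\mu)/\sigma$ converges to a standard normal variable. All fixed moments of $(R-\mu)/\sigma$ and $g/\sqrt n$ are bounded.

**Proof of Corollary 3(a).** Two applications of Jensen's inequality give

$$
\frac1M\le\mathbb E\sum_iw_i^2\le\frac1M\,\mathbb Ee^{2\lambda(R_1-\bar R)}\le\frac1M\,e^{K(2\lambda)+K(-2\lambda)}=\frac{1+o(1)}M .
$$

Hence $\kappa=\lambda(1-1/M)(1+o(1))$. Substitute this and $U(t_*)=\nabla\mu+O(n\lambda)$ into (9).

**Proof of (b).** Here and in (c), $\log M=o(n)$ forces $t_*\to0$, so Theorem 1 applies.

Write $a(r)=M\Pr(T<r)$, where $T=\tau\log\sum_{j\ge2}e^{\lambda R_j}+\tau L$ and $L$ is an independent standard logistic variable. With $\bar r$ the mean of $\rho$,

$$
\Gamma=M\,\mathbb EH(T),\qquad\Gamma(\bar r-\mu)=M\,\mathbb E[(T-\mu)H(T)] .
$$

The variable $(T-\mu)/\sigma$ converges in law to the corresponding threshold $T_x$ built from $\xi_2,\dots,\xi_M$. Let $\phi$ be the standard normal density. The central limit theorem and (F3) give $H(\mu+\sigma s)/\sigma\to\phi(s)$ and $sH(\mu+\sigma s)/\sigma\to s\phi(s)$, uniformly in $s$.

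Now $\phi(s)=\mathbb E[\xi_1;\xi_1>s]$ and $s\phi(s)=\mathbb E[\xi_1^2-1;\xi_1>s]$. It follows that $\Gamma/\sigma\to\psi_M(x)$ and $(\bar r-\mu)/\sigma\to\beta_M(x)$. Thus $\bar t\sigma\to\beta_M(x)$. Finally,

$$
\nabla K(\bar t)/\bar t=\nabla\mu+\bar t\sigma\nabla\sigma+O(1),\qquad(K'(\bar t)-\mu)/\bar t=\sigma^2(1+o(1)),
$$

and $\nabla\sigma=O(\sqrt n)$. Substituting into (2) proves (b).

**Proof of (c).** Since $\bar t\to0$, equation (2) gives $G=(\Gamma/\sigma)(\nabla\mu/\sigma+o(\sqrt n))$. We must show $\Gamma/\sigma\sim e_M$.

Passing to subsequences, we may assume that $M$ is fixed or tends to infinity. For fixed $M$, use the proof of (b) with $x=\infty$. If $M\to\infty$, the expansion $I(t)=\frac12\sigma^2t^2(1+O(t))$ gives $t_*\sim\sqrt{2\log M}/\sigma$. Then (8) gives $\Gamma/\sigma\sim\sqrt{2\log M}\sim e_M$.

For GRPO, fix the other rewards. The advantage is a positive constant times $s/\sqrt{q+s^2}$, where $s$ is the rollout's reward minus the mean of the others, and $q\ge0$ depends only on the others. So $m$ is nondecreasing. Moreover $\mathbb Em(R)^2\le1$ and $\Gamma_m=\mathbb E\hat\sigma\sim d_M\sigma$. The last relation follows from the central limit theorem for fixed $M$, and from bounded fourth moments when $M\to\infty$. Note that $\inf_Md_M>0$.

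By (F2) and monotonicity, $|m(\mu)|\le C$. For $r\ge\mu$, Cauchy–Schwarz and (F1) give

$$
\Gamma_m\,\rho([r,\infty))=\mathbb E\big[(m(R)-m(r))_+(R-\mu)\big]\le C\sqrt n\,e^{-(r-\mu)/\sqrt n}.
$$

The lower tail is symmetric. Hence $\int(r-\mu)^2d\rho\le Cn$, and (5) gives $G_{\rm GRPO}=\Gamma_m(D(0)+O(n^{-1/2}))$. This proves (c).

**Proof of (d).** In the chosen direction, $\operatorname{Cov}(g,R)=\nabla\mu=0$. By the cumulant bounds, the standardized pair $(R,g)$ converges to a pair of independent standard normal variables.

The advantages are bounded, and converge jointly with the standardized rewards and scores to functions of the limiting rewards alone. By uniform integrability, each sampled update has variance

$$
\operatorname{Var}(g)\,\Big(M^{-2}\,\mathbb E\sum_iA_i^2+o(1)\Big).
$$

Ties have probability zero in the limit. So $\mathbb E\sum_iA_i^2$ tends to $M(M-1)$ for softmax advantages and to $M$ for GRPO. Dividing by $e_M^2$ and $d_M^2$ gives the stated ratio. ∎
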